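# How Much Randomness Does Individual Fairness Need in Strategic Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo and Khalili showed that, against strategic individuals, a deterministic threshold violates individual fairness, while a random threshold with bounded density satisfies it. We determine how far this randomness can be reduced. In their one-score model, under a regularity assumption, no fair mixture of countably many classifiers of any form is more accurate than a constant classifier. Approaching the fair optimum within $\epsilon$ takes $\Theta(1/\epsilon)$ classifiers, whereas $O(\log(1/\epsilon))$ suffice without manipulation. When the cost depends on $m$ scores, the worst-case number is

$$\Theta\big(\epsilon^{-2m/(m+1)}\big),$$

for fairness of outcomes and for fairness of best response costs. Consequently, with two scores, the optimal fair classifier need not be a finite mixture of random thresholds, whatever statistics are thresholded.

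## 1 Introduction

Automated decisions in lending, hiring and admissions give people a reason to change their features [1]. The cost of doing so can fall unevenly [2], so fairness concerns both the decision a person receives and the price paid for it. Individual fairness [3] asks that these quantities be Lipschitz functions of the features.

Randomization is a common remedy. Braverman and Garg [4] and Geary and Gouk [5] study individuals who respond before a classifier is drawn. Diana et al. [6] study group fairness when they respond after the draw. Zuo and Khalili [7] use the latter timing for individual fairness. They rule out a single threshold and construct fair classifiers from a continuum of thresholds. This leaves open everything between one classifier and a continuum. They also name the dependence of costs on a single score as a limitation.

The size of a mixture matters because an institution may have to publish and audit every classifier it might use. Finitely many group constraints need only finitely many classifiers [8]. For individual fairness, the closest result is due to Wu, Chen and Liu [9]. Without manipulation, they show that a uniform mixture of $k$ classifiers, not all constant, needs additive slack $1/k$ in any Lipschitz bound on $\mathbb E|f(x)-f(x')|$. The notion in [7] bounds only $|\mathbb Ef(x)-\mathbb Ef(x')|$. Here the jumps of different classifiers can cancel, and without manipulation the slack can be $2^{-k}$.

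In this work, we show that manipulation removes this exponential saving. We first extend the impossibility results of [7] to all countable mixtures. We then show that, with $m$ scores, $k$ classifiers always achieve error $O(k^{-1/2-1/(2m)})$. Our main result is a matching lower bound against arbitrary classifiers with arbitrary weights. The upper bound also preserves group fairness exactly.

This exponent is familiar from geometric discrepancy [10] and from approximation by shallow threshold networks [11, 12]. We borrow from [11, 12] the idea of proving lower bounds by metric entropy. Those results approximate a prescribed function, in $L^2$, using a family with finitely many parameters. Here the institution may use any acceptance sets and any nearly optimal rule, and unfairness is measured in $L^1$.

## 2 Notations and Preliminaries

### 2.1 Strategic Classification

An individual has features $X\in\mathcal X\subset\mathbb R^d$, a label $Y\in\{0,1\}$ and a score vector $L=l(X)\in\mathbb R^m$. Vector norms are Euclidean, and $|A|$ is the volume of a set $A$. The cost of changing features is

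$$
c(x,x')=\begin{cases}g(\|l(x')-l(x)\|)&\text{if }l(x')\ge l(x)\text{ coordinatewise},\\ \infty&\text{otherwise.}\end{cases}
$$

Here $g$ is continuously differentiable and strictly increasing, with $g(0)=0$ and $g(\mathcal C)=1$ for some $\mathcal C>0$. Acceptance is worth $1$, and ties are resolved in favor of acceptance. For $m=1$ this is the cost model of [7], with the weight $\lambda$ absorbed into $g$.

**Assumption 2.1.** There are compact boxes $W\subset\mathbb R^m$ and $W'\subset\mathbb R^{d-m}$ and a bi-Lipschitz bijection $\Phi:W\times W'\to\mathcal X$ with $l(\Phi(s,s'))=s$. The density of $\Phi^{-1}(X)$ is bounded above and below by positive constants.

We assume this throughout. It says that the scores can serve as $m$ of the $d$ coordinates. It replaces the reverse Lipschitz condition in [7], which forces $l$ to be injective.

### 2.2 Outcome and Best Response Cost

Moves within a level set of $l$ are free, so a classifier $f$ matters only through $S=l(f^{-1}(1))\subset W$. Let $K=\{v\ge0:\|v\|\le\mathcal C\}$. An individual with score $s$ ends up accepted exactly when $s$ lies in $A_S=S-K$. The outcome and the best response cost (BRC) are

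$$
q_S(s)=\mathbf 1[s\in A_S],\qquad c_S(s)=\inf_{z\in S\cap(s+K)}g(\|z-s\|),
$$

with $c_S=0$ outside $A_S$. The infimum is attained when $S$ is closed. We use these formulas for every $S\subset W$ and $s\in\mathbb R^m$.

### 2.3 Randomized Classifier

A randomized classifier $\mathscr F$ is a random set $S$ for which $q_S(s)$ and $c_S(s)$ are jointly measurable. Individuals respond to the realized classifier. Write $q_{\mathscr F}=\mathbb Eq_S$ and $c_{\mathscr F}=\mathbb Ec_S$. The accuracy is

$$
\operatorname{acc}(\mathscr F)=\Pr\{Y=0\}+\mathbb E[(2Y-1)q_{\mathscr F}(L)].\tag{1}
$$

The *advantage* $\operatorname{adv}(\mathscr F)$ is this accuracy minus that of the better constant classifier.

### 2.4 Individual Fairness

Fix $M>0$, and let $\theta$ stand for either $q$ or $c$. As in [7], $\mathscr F$ is *fair* if $\theta_{\mathscr F}\circ l$ is $M$-Lipschitz. Let $\mathrm{OPT}$ be the supremum of the accuracies of fair classifiers.

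**Definition 2.1.** The unfairness and the gap of $\mathscr F$ are

$$
\operatorname{unf}(\mathscr F)=\inf_{h\ M\text{-Lipschitz}}\mathbb E|\theta_{\mathscr F}(L)-h(X)|,
$$

$$
\operatorname{gap}(\mathscr F)=\max\{\operatorname{unf}(\mathscr F),\ \mathrm{OPT}-\operatorname{acc}(\mathscr F)\}.
$$

We write $\epsilon_k$ for the infimum of the gap over mixtures of at most $k$ deterministic classifiers.

If the Lipschitz inequality holds for all pairs up to additive slack $\epsilon$, then $\operatorname{unf}(\mathscr F)\le\epsilon$. To see this, take $h(x)=\inf_{x'}\{\theta_{\mathscr F}(l(x'))+M\|x-x'\|\}$. Our lower bounds therefore cover that stronger requirement too.

## 3 Individual Fairness with Discrete Randomness

Without manipulation, very little randomness is needed. Expand any acceptance probability in binary as $h(x)=\sum_{j\ge1}2^{-j}b_j(x)$, and use classifier $b_j$ with probability $2^{-j}$. This standard construction reproduces $h$ exactly with two bits of entropy. Moving the weight of all later digits to $b_k$ gives $k$ classifiers and error at most $2^{-k}$ everywhere.

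The following theorem shows that nothing similar survives strategic response.

**Theorem 3.1.** *Suppose that either*

- *$\theta=q$, or*
- *$\theta=c$, $m=1$, and $\Pr\{Y=1\mid L=s\}$ is nondecreasing in $s$, as in [7].*

*There is a constant $C$, depending only on the problem, with the following property. If $k\ge1$ deterministic classifiers carry probability at least $1-\tau$ under $\mathscr F$, then*

$$
\operatorname{adv}(\mathscr F)\le C\left(\sqrt{k\operatorname{unf}(\mathscr F)}+\tau\right).
$$

The reason is that every set $A_S$ is a union of translates of one convex body, so its perimeter is bounded independently of $S$. The rapidly oscillating digits $b_j$ cannot be implemented.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\operatorname{adv}(\mathscr F)=\gamma>0$.*

1. *If $\mathscr F$ is fair, its atoms carry probability at most $1-\gamma/C$. In particular, it is not a countable mixture.*
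2. *If $\mathscr F$ is discrete and $\operatorname{unf}(\mathscr F)\le\epsilon$, it uses at least $\gamma^2/(C^2\epsilon)$ classifiers. Its entropy is at least $\frac{\gamma}{2C}\log_2\frac{\gamma^2}{4C^2\epsilon}$.*

Thus the continuous noise in the inference algorithm of [7] cannot be removed, even by abandoning thresholds.

## 4 Optimal Fair Classifiers with Finite Support

In this section, we determine the worst-case order of $\epsilon_k$. Sampling $k$ classifiers independently gives error $O(k^{-1/2})$. The perimeter bound allows a better selection.

**Theorem 4.1.** *Let $\mathscr F$ be any randomized classifier, let $\psi_1,\dots,\psi_J$ be bounded measurable functions on $W$, and let $k\ge16(J+4)$. There is a mixture $\mathscr F'$ of at most $k$ classifiers with the same accuracy and the same values of $\mathbb E[\psi_j(L)q(L)]$ such that*

$$
\|q_{\mathscr F'}-q_{\mathscr F}\|_{L^2(W)}+\|c_{\mathscr F'}-c_{\mathscr F}\|_{L^2(W)}\le Ck^{-\frac{m+1}{2m}},
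$$

*where $C$ depends only on $W$ and $g$. In particular, $\epsilon_k=O(k^{-(m+1)/(2m)})$ for both fairness notions.*

For $m=1$, Theorems 3.1 and 4.1 match. We have $\epsilon_k=\Theta(1/k)$ in every problem covered by Theorem 3.1 in which some fair classifier has positive advantage. For several scores, the following theorem shows that the upper bound is the correct worst-case rate.

**Theorem 4.2.** *Let $d=m\ge2$, $g(r)=r^2$, $M=1$ and $\theta\in\{q,c\}$. There is a constant $\gamma_m>0$ such that:*

1. *For every $k\ge1$, some problem has $\epsilon_k\ge\gamma_m k^{-(m+1)/(2m)}$.*
2. *A single problem has $\epsilon_k\ge\gamma_m k^{-(m+1)/(2m)}/\log^4k$ for all $k\ge2$.*

*In all these problems, $L$ is uniform on $[-4,4]^m$, and $l$ is a $C^1$ map whose bi-Lipschitz constants are bounded in terms of $m$ alone.*

The construction forces an accurate classifier to accept, essentially, one translate of $-K$. Fairness and accuracy together then force the random translation to imitate a hidden density. That density has too much fine structure for $k$ points to imitate.

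The quadratic cost is the one used in the experiments of [7]. Theorem 4.2 also limits how far their method can be extended. Call $\mathbf 1[\phi(x)\ge t]$, with $t$ random, a *random threshold*. The statistic $\phi:\mathcal X\to\mathbb R$ may be any continuous function.

**Corollary 4.3.** *Consider the problem in Theorem 4.2(2), and let $\beta>\frac{m+1}{m-1}$. Every mixture of $R$ random thresholds, each with its own statistic and threshold distribution, has gap at least $\gamma_{m,\beta}R^{-\beta}$, where $\gamma_{m,\beta}>0$.*

## 5 Extension to Group Fairness

The acceptance rate of a group, or of a group with a given label, has the form $\mathbb E[\psi(L)q(L)]$ with $\psi$ bounded. Theorem 4.1 therefore preserves statistical parity, equal opportunity and equalized odds exactly, using two functions $\psi_j$ per group.

When groups have separate classifiers and costs, as in [7], the theorem applies to each group that satisfies Assumption 2.1. A fixed number of group constraints does not change the rate in the upper bound.

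## 6 Conclusion

Strategic response changes how much randomness individual fairness needs. In the one-score model, exact fairness with positive advantage requires a continuous distribution over classifiers. With $m$ scores, approximate fairness at nearly optimal accuracy requires $\Theta(\epsilon^{-2m/(m+1)})$ classifiers in the worst case.

## 7 Limitations

The constants depend on $m$. The lower bounds cover both average and worst-pair unfairness, but Theorem 4.1 controls only mean-square error. The problems in Theorem 4.2 are worst-case constructions whose labels are not monotone in the scores. We do not treat individuals who respond before the classifier is drawn.

## Appendix A Proofs

We write $\lesssim$ and $\gtrsim$ for inequalities up to constants independent of $k$ and of the classifier, and $\asymp$ when both hold. The closed ball with center $p$ and radius $r$ is $B(p,r)$.

### A.1 Regularity of Best Responses

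**Lemma A.1.** *Let $u_S=q_S-c_S$. With constants depending only on $W$ and $g$,*

$$
u_S(s+te_i)-u_S(s)\lesssim t\qquad(t>0),\tag{2}
$$

$$
\|\theta_S(\cdot+v)-\theta_S\|_{L^1(\mathbb R^m)}\lesssim\|v\|\qquad(\theta\in\{q,c\}).\tag{3}
$$

*Proof.* We have

$$u_S(s)=\sup\{(1-g(\|z-s\|))_+:z\in S,\ z\ge s\},$$

with $\sup\emptyset=0$. Every $z\ge s+te_i$ also satisfies $z\ge s$, and $(1-g)_+$ is Lipschitz. This proves (2).

The difference in (2) has integral zero and vanishes outside a set of bounded volume. Its $L^1$ norm is therefore $O(t)$. Changing one coordinate at a time proves (3) with $u_S$ in place of $\theta_S$.

It remains to prove (3) for $q_S$. It suffices to show that the $t$-neighborhood of $\partial A_S$ has volume $O(t)$ for small $t$. We use the classical dilation argument for parallel sets.

Let $K$ contain a ball of radius $2\rho$. Split $S$ into boundedly many pieces, each inside a ball of radius $\rho$. The boundary of a finite union lies in the union of the boundaries, so we may consider one piece. All its translates $P=z-K$ contain a common ball of radius $\rho$, whose center we take as the origin. For $0<r<1$, convexity gives

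$$
(1-r)P+B(0,r\rho)\subset P,\qquad P+B(0,r\rho)\subset(1+r)P.
$$

Both inclusions pass to the union $A$ of these translates. Every point at distance less than $r\rho$ from $\partial A$ thus lies in $(1+r)\bar A\setminus(1-r)\bar A$. Since $\bar A$ is star-shaped, this set has volume $((1+r)^m-(1-r)^m)|\bar A|\lesssim r$. ∎

### A.2 Proof for Theorem 3.1 and Corollary 3.2

Note that $\operatorname{unf}(\mathscr F)\le1$. Fix $\epsilon\in(\operatorname{unf}(\mathscr F),2)$ and an $M$-Lipschitz $h$ with $\mathbb E|\theta_{\mathscr F}(L)-h(X)|\le\epsilon$. Let $\tilde h(s)$ be the average of $h(\Phi(s,s'))$ over $s'\in W'$. By Assumption 2.1, $\tilde h$ is $O(1)$-Lipschitz, and $r=\theta_{\mathscr F}-\tilde h$ satisfies $\|r\|_{L^1(W)}\lesssim\epsilon$.

Let $[a]$ denote $|a|$ if $\theta=q$, and $a_+$ if $\theta=c$. Define

$$
G_i(t)=\int_{W\cap(W-te_i)}[q_{\mathscr F}(s+te_i)-q_{\mathscr F}(s)]\,ds.
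$$

Let $E$ be the set of $s$ at which one of the $k$ given classifiers has $q_S(s+te_i)\ne q_S(s)$. By (3), $|E|\lesssim kt$. On $E$, the integrand is at most

$$O(t)+|r(s)|+|r(s+te_i)|.$$

For $\theta=c$, this uses $q=c+u$ and (2). Outside $E$, only the other classifiers contribute, and by (3) they contribute $O(\tau t)$ in total. Hence

$$
G_i(t)\lesssim kt^2+\epsilon+\tau t.
$$

For $T\le\operatorname{diam}W$, split a step of length $T$ into $n=\lceil\sqrt{k/\epsilon}\rceil$ equal steps. This gives

$$
G_i(T)\le nG_i(T/n)\lesssim k/n+n\epsilon+\tau\lesssim\sqrt{k\epsilon}+\tau.\tag{4}
$$

Let $w(s)=2\Pr\{Y=1\mid L=s\}-1$, and let $L'$ be an independent copy of $L$. Compare $\mathscr F$ with the mixture of constant classifiers that has the same acceptance rate. By (1),

$$
\operatorname{adv}(\mathscr F)\le\tfrac12\mathbb E\big[(w(L)-w(L'))(q_{\mathscr F}(L)-q_{\mathscr F}(L'))\big].
$$

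If $\theta=q$, the right side is at most $\mathbb E|q_{\mathscr F}(L)-q_{\mathscr F}(L')|$. Bounding the density and changing one coordinate at a time shows that this is $O(\sum_i\sup_TG_i(T))$.

If $\theta=c$, then $m=1$ and $w$ is nondecreasing. The right side is then at most

$$2\,\mathbb E\big[\mathbf 1_{L>L'}(q_{\mathscr F}(L)-q_{\mathscr F}(L'))_+\big]\lesssim\sup_TG_1(T).$$

Applying (4) and letting $\epsilon\downarrow\operatorname{unf}(\mathscr F)$ proves the theorem.

For the corollary, zero unfairness gives $\tau\ge\gamma/C$ for every finite set of atoms. Taking $\tau=0$ gives the support bound.

For the entropy bound, let $k=\lfloor\gamma^2/(4C^2\epsilon)\rfloor$. The claim is trivial if $k=0$. Otherwise, the $k$ heaviest atoms leave probability at least $\gamma/(2C)$. Every remaining atom has probability at most $1/(k+1)$, so the entropy is at least $\frac{\gamma}{2C}\log_2(k+1)$. ∎

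### A.3 Proof for Theorem 4.1

We use a partial coloring walk in the style of [13, 14]. Regard $F_S=(q_S,c_S)$ as an element of $L^2(W)^2$. Split $W$ into $n^m$ congruent boxes by cutting each side into $n$ parts. Let $P_n$ replace a function by its averages on these boxes.

If $Q$ is one such box, then $0\le\theta_S\le1$ and (3) give

$$
\|\theta_S-P_n\theta_S\|_2^2\le\frac1{|Q|}\int_{Q-Q}\|\theta_S(\cdot+v)-\theta_S\|_1\,dv\lesssim\frac1n.\tag{5}
$$

Take $n=\lfloor(k/32)^{1/m}\rfloor$ and put $R_S=F_S-P_nF_S$. Let $V_S\in\mathbb R^D$ list the constant $1$, the accuracy, the $J$ prescribed statistics and the coordinates of $P_nF_S$. Then $D=2n^m+J+2$, and $8(D+2)\le k$.

**Reduction to finite support.** The mean of a bounded finite-dimensional random vector is a convex combination of finitely many of its values. Apply this to $(V_S,P_{n'}F_S)$ with $n'$ large. By (5), the resulting finite mixture preserves $\mathbb EV_S$ and changes $\mathbb EF_S$ by an arbitrarily small amount.

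**One round.** Suppose the current mixture has $N>k$ atoms with weights $p_i$. Let $I$ index the $\lceil N/2\rceil$ lightest atoms. Each has weight at most $2/N$. The linear map

$$\mathsf Rx=\sum_{i\in I}x_ip_iR_{S_i}$$

has columns of squared norm at most some $b^2\lesssim1/(nN^2)$.

Start at $x=0\in[-1,1]^I$, and call coordinate $i$ free if $|x_i|<1$. While there are $f\ge2(D+2)$ free coordinates, consider the vectors $v$ supported on them that satisfy

$$
\sum_iv_ip_iV_{S_i}=0,\qquad\langle v,x\rangle=0,\qquad\langle\mathsf Rv,\mathsf Rx\rangle=0.
$$

They form a subspace of dimension at least $f/2$. The trace of $\mathsf R^*\mathsf R$ on the free coordinates is at most $fb^2$. The subspace therefore contains a unit vector $v$ with $\|\mathsf Rv\|^2\le2b^2$. Move $x$ along $v$ until another coordinate reaches $\pm1$. The two orthogonality conditions preserve the inequality $\|\mathsf Rx\|^2\le2b^2\|x\|^2$.

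At termination, $\|\mathsf Rx\|\lesssim(nN)^{-1/2}$, and at least $N/2-2(D+2)\ge N/4$ coordinates are $\pm1$. After replacing $x$ by $-x$ if necessary, at least $N/8$ of them are $-1$.

Replace $p_i$ by $p_i(1+x_i)$ for $i\in I$. The new mixture has at most $7N/8$ atoms. It has the same $\mathbb EV_S$, and $\mathbb EF_S$ changes by exactly $\mathsf Rx$.

**Iteration.** Repeat until at most $k$ atoms remain. The errors are dominated by a geometric series with sum $O((nk)^{-1/2})=O(k^{-(m+1)/(2m)})$. Applying the result to fair classifiers with accuracy tending to $\mathrm{OPT}$ gives the bound on $\epsilon_k$. ∎

### A.4 Proof for Theorem 4.2

All constants in this proof depend only on $m$. Put $\alpha=(m+1)/2$. We use three published results. In the first two, $\sigma$ is uniform on $\{\pm1\}^N$.

- **Khintchine's inequality.** For $x\in\mathbb R^N$, $\mathbb E|\langle\sigma,x\rangle|\ge\|x\|/\sqrt2$.
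- **Talagrand's inequality [15].** If $G:\mathbb R^N\to\mathbb R$ is convex and $1$-Lipschitz, then $\Pr\{|G(\sigma)-\mathbb EG|\ge t\}\le C\exp(-t^2/C)$ for an absolute constant $C$.
- **Entropy of Besov embeddings [16, §3.3].** Let $\Omega\subset\mathbb R^m$ be an open ball, let $0<p_i,q_i\le\infty$, and let $s_1-s_2>m(1/p_1-1/p_2)_+$. For every $j\ge1$, the unit ball of $B^{s_1}_{p_1,q_1}(\Omega)$ is covered by $2^j$ balls of radius $O(j^{-(s_1-s_2)/m})$ in $B^{s_2}_{p_2,q_2}(\Omega)$.

**Step 1: Random targets.** Let

$$W=[-4,4]^m,\qquad U=-K,\qquad \mathbf e=(1,\dots,1)/\sqrt m,\qquad b=1/(10\sqrt m).$$

We will fix a sufficiently small constant $a\in(0,b)$.

For a single target $z$, we have $\theta_{\{z\}}=\kappa(\cdot-z)$, where $\kappa(v)$ is $\mathbf 1_U(v)$ or $\|v\|^2\mathbf 1_U(v)$. Define $\kappa_0$ in the same way with the whole unit ball in place of $U$. Then

$$
\kappa(s-z)=\kappa_0(s-z)\qquad\text{for }s\in B(-\mathbf e,b),\ z\in B(0,b).\tag{6}
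$$

Let $\mu_0$ be the probability density proportional to $(a-\|z\|)_+$. Call a continuous probability density $\mu$ *admissible* if $\mu_0/2\le\mu\le2\mu_0$. Let $\mathscr F_\mu$ use $S=\{z\}$ with $z\sim\mu$, and write $\theta_\mu=\theta_{\mathscr F_\mu}=\mu*\kappa$. The distributional gradient of $\kappa$ is a finite measure. Hence $\theta_\mu$ is $C^1$, with gradient bounded uniformly over admissible $\mu$.

For $s\in B(-\mathbf e,a/8)$, identity (6) and the divergence theorem give

$$
\partial_{\mathbf e}\theta_\mu(s)\ge\int_{\|v\|=1}\mu(s-v)\langle-\mathbf e,v\rangle\,dv-2,
$$

where $dv$ is surface measure. Wherever $\mu(s-v)>0$, the inner product is at least $1/2$. The cap $\|v+\mathbf e\|\le a/4$ has area $\gtrsim a^{m-1}$, and $\mu(s-v)\gtrsim a^{-m}$ on it, with constants independent of $a$. Thus, for small $a$,

$$
\partial_{\mathbf e}\theta_\mu\ge1\quad\text{on }B(-\mathbf e,a/8).\tag{7}
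$$

**Step 2: A penalty that forces a single target.** Let $U_0=\{s:B(s,a)\subset U\}$ and

$$
D(S)=3|U_0\setminus A_S|+|A_S\cap W|-|U|.
$$

Then $D(\{z\})=0$ for $\|z\|\le a$. We claim that, for small $a$, every $S$ has $D(S)\ge0$ and admits a point $z_S\in B(0,b)$ with

$$
\|q_S-q_{\{z_S\}}\|_{L^1(B(0,2))}+\|c_S-c_{\{z_S\}}\|_{L^1(B(0,2))}\lesssim D(S).\tag{8}
$$

Since $U$ is convex and contains a ball, integrating along lines parallel to $v$ gives

$$|U\setminus(v+U)|\ge\gamma_0\min\{\|v\|,1\}$$

for a constant $\gamma_0>0$. Now fix $a$ so that (7) holds and

$$|U\setminus U_0|\le\gamma_1:=\tfrac12\min\{\gamma_0b,|U|\}.$$

Only $S'=S\cap B(0,3)$ affects individuals in $B(0,2)$. If $S'$ is empty, then $D(S)\ge3|U_0|-|U|\ge\gamma_1$.

Otherwise, take any $z\in S'$ and put $E_z=(A_S\cap W)\setminus(z+U)$. Since $z+U\subset A_S\cap W$,

$$
D(S)=3|U_0\setminus A_S|+|E_z|\ge0.
$$

For $z'\in S'$, the set $(z'+U)\setminus(z+U)$ lies in $E_z$. Also, $U_0\setminus(z+U)$ lies in $(U_0\setminus A_S)\cup E_z$. These inclusions give

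$$
D(S)\ge\gamma_0\min\{\|z-z'\|,1\},\qquad D(S)\ge\gamma_0\min\{\|z\|,1\}-\gamma_1.
$$

If $D(S)\ge\gamma_1$, then (8) holds with $z_S=0$, because its left side is bounded.

If $D(S)<\gamma_1$, then $S'$ is a nonempty subset of $B(0,b)$ of diameter at most $D(S)/\gamma_0$. Choose $z_S\in S'$. On $B(0,2)\setminus E_{z_S}$, the two outcomes in (8) agree, and the two costs differ by at most $2\operatorname{diam}S'$. Since $|E_{z_S}|\le D(S)$, the claim follows.

**Step 3: The score map.** Write $s=-\mathbf e+t\mathbf e+r$ with $r\perp\mathbf e$. Put

$$\rho=a/(100\sqrt m),\qquad Q_j=\{s:|t|\le j\rho,\ \|r\|\le j\rho\}.$$

Then $Q_4\subset B(-\mathbf e,a/8)$. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi=\chi_1(t)\chi_2(r)$ equals $1$ on $Q_3$ and vanishes outside $Q_4$.

Let $\Lambda_1=3\sup_\mu\|\nabla\theta_\mu\|_\infty$. For an admissible $\mu$ and a large constant $\Lambda_2$, define

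$$
\omega(s)=\Lambda_1\int_0^t(1-\chi_1(t')\chi_2(r))\,dt',\qquad\Psi=\theta_\mu+\omega,\qquad\Phi(s)=\Psi(s)\mathbf e+\Lambda_2r.
$$

By (7), $\partial_t\Psi=\partial_t\theta_\mu+\Lambda_1(1-\chi)$ lies in $[1,2\Lambda_1]$ everywhere. Also, $\nabla_r\Psi$ is bounded. Hence $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^m$ with uniformly bounded bi-Lipschitz constants. Set $\mathcal X=\Phi(W)$ and $l=\Phi^{-1}$.

We check that $\mathscr F_\mu$ is fair. Put $\beta=\partial_t\theta_\mu/\partial_t\Psi$. The gradient of $\theta_\mu\circ l$ at $\Phi(s)$ is

$$
\beta\,\mathbf e+\Lambda_2^{-1}\big((1-\beta)\nabla_r\theta_\mu-\beta\nabla_r\omega\big).
$$

We have $0<\beta\le1$ on $Q_4$ and $|\beta|\le1/2$ elsewhere. Moreover,

$$(1-\chi)/2\le1-\beta\le\Lambda_1(1-\chi),$$

so $1-\beta^2\ge(1-\chi)/4$.

A nonnegative function $F$ with bounded Hessian satisfies $\|\nabla F\|^2\lesssim F$, by Taylor's formula. Applying this to $1-\chi_2$ gives

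$$\|\nabla_r\omega\|^2\lesssim\|\nabla\chi_2\|^2\lesssim1-\chi_2\le1-\chi.$$

The squared norm of the gradient of $\theta_\mu\circ l$ is therefore at most

$$1-(1-\chi)/4+O(\Lambda_2^{-2})(1-\chi).$$

For large $\Lambda_2$, this is at most $1$ on all of $\mathbb R^m$. Thus $\mathscr F_\mu$ is fair.

On $Q_3$ we have $\omega=0$, so $\|\partial_t\Phi\|=\partial_t\theta_\mu$. Every $1$-Lipschitz $h$ on $\mathcal X$ therefore satisfies

$$
\partial_{\mathbf e}(h\circ\Phi)\le\partial_{\mathbf e}\theta_\mu\quad\text{almost everywhere on }Q_3.\tag{9}
$$

**Step 4: The labels.** Choose a smooth $\varphi\ge0$ that is supported in $Q_3$ and equals $1$ on $Q_2$. Define

$$P(F)=-\int F\,\partial_{\mathbf e}\varphi.$$

The function $p(z)=P(\theta_{\{z\}})$ is smooth, being a convolution with a smooth function.

Let $\zeta$ be smooth, equal to $1$ on $B(0,b)$ and supported in $B(0,2b)$. In the original coordinates, put $w_1=\partial_1\cdots\partial_m(\zeta p)$. For $z\in B(0,b)$, the set $z+U$ agrees with the orthant $\{s\le z\}$ on the support of $w_1$. Integrating in each coordinate gives

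$$
\int w_1q_{\{z\}}=P(\theta_{\{z\}}).
$$

Together with (8), this yields $\int w_1q_S\le P(\theta_S)+O(D(S))$ for every $S$.

Define $w=w_1+\Lambda_3(3\cdot\mathbf 1_{U_0}-1)$ on $W$, and let $I_0=\Lambda_3(3|U_0|-|U|)$. For a large constant $\Lambda_3$,

$$
\int_Wwq_S=\int w_1q_S+I_0-\Lambda_3D(S)\le I_0+P(\theta_S)-D(S).\tag{10}
$$

Equality holds for $S=\{z\}$ with $\|z\|\le a$.

Let $L$ be uniform on $W$, let $X=\Phi(L)$, and set

$$\Pr\{Y=1\mid L=s\}=\frac12+\frac{w(s)}{2\|w\|_\infty}.$$

By (1), accuracy is a constant plus a fixed positive multiple of $\int_Wwq_{\mathscr F}$. This completes the definition of the problem associated with $\mu$.

**Step 5: A small gap forces imitation of $\mu$.** Suppose $\mathscr F$ has at most $k$ atoms and gap less than $\epsilon$. There is a $1$-Lipschitz $h$ such that $\tilde h=h\circ\Phi$ satisfies $\|\theta_{\mathscr F}-\tilde h\|_{L^1(W)}\lesssim\epsilon$.

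Since $\mathscr F_\mu$ is fair, $\operatorname{acc}(\mathscr F)\ge\operatorname{acc}(\mathscr F_\mu)-\epsilon$. Averaging (10) and integrating by parts gives

$$
\mathbb ED(S)+\int\varphi\,\partial_{\mathbf e}(\theta_\mu-\tilde h)\lesssim\epsilon.
$$

Here $D(S)\ge0$, and the integrand is nonnegative by (9). Let $\nu$ be the law of $z_S$. It has at most $k$ atoms, all in $B(0,b)$. Using (6) and (8), we obtain

$$
\|\partial_{\mathbf e}(\mu*\kappa_0-\tilde h)\|_{L^1(Q_2)}\lesssim\epsilon,\qquad\|\tilde h-\nu*\kappa_0\|_{L^1(Q_2)}\lesssim\epsilon.
$$

For $0<\ell\le\rho/m$, define

$$
\Delta F(s)=\sum_{i=0}^m(-1)^{m-i}\binom miF(s+i\ell\mathbf e),\qquad T\pi=\Delta(\pi*\kappa_0).
$$

We have $\|\Delta F\|_{L^1(Q_1)}\le2^m\|F\|_{L^1(Q_2)}$. For Lipschitz $F$, we also have $\|\Delta F\|_{L^1(Q_1)}\le2^m\ell\|\partial_{\mathbf e}F\|_{L^1(Q_2)}$. Hence, uniformly in $\ell$,

$$
\|T\mu-T\nu\|_{L^1(Q_1)}\lesssim\epsilon.\tag{11}
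$$

**Step 6: Random densities cannot be imitated.** Let $Z\subset B(0,a/2)$ be the centered cube of side $a/\sqrt m$. For large $n$, split it into $N=n^m$ cubes of side $\delta\asymp1/n$. Take $\ell=4\sqrt m\,\delta$.

On cube $j$, place a rescaled copy $\psi_j$ of a fixed nonzero continuous bump that is nonnegative and vanishes on the cube's boundary. Its height does not depend on $n$. For $\sigma\in\mathbb R^N$, put

$$
\pi_\sigma=\sum_j\sigma_j\Big(\psi_j-\mu_0\int\psi_j\Big).
$$

Then $\int\pi_\sigma=0$ and $\|\pi_\sigma\|_2\lesssim N^{-1/2}\|\sigma\|$. Choose the height small enough that $|\pi_\sigma|\le\mu_0/4$ for all sign vectors $\sigma$.

**Lemma A.2.** *There is $\gamma>0$ such that the following holds for all large $n$, all $\eta\in(0,1]$ and every fixed $v\in L^1(Q_1)$. With probability at least $1-\exp(-\gamma N)$ over uniform signs $\sigma$,*

$$
\|v+\eta T\pi_\sigma-T\nu\|_{L^1(Q_1)}\ge\gamma\eta\delta^\alpha
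$$

*for all probability measures $\nu$ supported on at most $\gamma\eta N$ points of $B(0,b)$.*

*Proof. Operator bounds.* The Fourier transforms of $\mathbf 1_{B(0,1)}$ and $(1-\|\cdot\|^2)_+$ are constant multiples of $J_\lambda(\|\xi\|)/\|\xi\|^\lambda$, with $\lambda=m/2$ and $m/2+1$ respectively. The Bessel function satisfies $J_\lambda(x)=O(x^{-1/2})$, so

$$|\hat\kappa_0(\xi)|\lesssim(1+\|\xi\|)^{-\alpha}.$$

The multiplier of $\Delta$ has modulus at most $\min\{2,\ell\|\xi\|\}^m$. Since $m\ge\alpha$, Plancherel's theorem gives

$$
\|T\pi\|_2\lesssim\delta^\alpha\|\pi\|_2,\qquad\|T\pi\|_2\lesssim\|\pi\|_{H^{-\alpha}(\mathbb R^m)},\tag{12}
$$

where $H^{-\alpha}=B^{-\alpha}_{2,2}$ is the usual Sobolev space.

*Distance from one function.* Fix $s\in Q_1$. The unit sphere centered at $s+(m-\frac12)\ell\mathbf e$ passes within $3\rho$ of the center of $Z$. It therefore meets $\gtrsim\delta^{1-m}$ of the small cubes. For $z$ in any of these cubes,

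$$\big|\,\|s+(m-\tfrac12)\ell\mathbf e-z\|-1\,\big|\le\ell/4.$$

For $0\le t\le m\ell$, the point $s+t\mathbf e-z$ lies in $B(-\mathbf e,a)$, so its norm decreases in $t$ at rate at least $3/4$. Hence $s+i\ell\mathbf e-z$ is inside the unit ball for $i=m$ and outside it for $i<m$.

It follows that $\Delta\kappa_0(s-z)\ge1/2$ throughout these cubes, so $T\psi_j(s)\ge\frac12\int\psi_j$ for each of them. Also $|T\mu_0|\lesssim\delta$, because $\mu_0*\kappa_0$ is Lipschitz. For large $n$, the linear form $\sigma\mapsto T\pi_\sigma(s)$ thus has $\gtrsim\delta^{1-m}$ coefficients of size $\gtrsim\delta^m$. Khintchine's inequality gives

$$\mathbb E|T\pi_\sigma(s)|\gtrsim\delta^\alpha.$$

For any $v'\in L^1(Q_1)$, let $G(\sigma)=\|v'+\eta T\pi_\sigma\|_{L^1(Q_1)}$. Adding a constant to a symmetric random variable cannot reduce its mean absolute value. Thus $\mathbb EG\gtrsim\eta\delta^\alpha$.

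The function $G$ is convex, and by (12) it is $O(\eta\delta^\alpha N^{-1/2})$-Lipschitz. Talagrand's inequality gives constants $\gamma_2,\gamma_3>0$, independent of $v'$, such that

$$
\Pr\{G(\sigma)\le2\gamma_2\eta\delta^\alpha\}\lesssim\exp(-\gamma_3N).\tag{13}
$$

*Covering the atomic measures.* Recall that

$$\|\nu\|_{B^m_{1/2,\infty}}=\sup_{i\ge0}2^{im}\|\phi_i*\nu\|_{L^{1/2}},$$

where the Littlewood–Paley kernels satisfy $\|\phi_i\|_{L^{1/2}}\lesssim2^{-im}$ by scaling. If $\nu$ has $k$ atoms with weights $p_1,\dots,p_k$, subadditivity of the square root gives

$$
\|\nu\|_{B^m_{1/2,\infty}}\lesssim\Big(\sum_j\sqrt{p_j}\Big)^2\le k.
$$

Since $m+\alpha>3m/2$, the entropy theorem applies to $B^m_{1/2,\infty}(\Omega)\to H^{-\alpha}(\Omega)$, with $\Omega$ the open unit ball. Multiplication by $\zeta$ maps $H^{-\alpha}(\Omega)$ boundedly into $H^{-\alpha}(\mathbb R^m)$ and fixes every $\nu$ under consideration. By (12), the functions $T\nu$ are therefore covered by $2^j$ balls in $L^1(Q_1)$ of radius $O(kj^{-1-\alpha/m})$.

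Take $j=\lfloor\gamma_3N/2\rfloor$. The radius is then $O((k/N)\delta^\alpha)$, which is at most $\gamma_2\eta\delta^\alpha$ when $k\le\gamma\eta N$ and $\gamma$ is small.

Apply (13) with $v'$ equal to $v$ minus each center. The total failure probability is $O(\exp(-\gamma_3N/2))$. The triangle inequality proves the lemma, after decreasing $\gamma$ if necessary. ∎

**Step 7: Choosing the density.** For part 1, take the least sufficiently large $n$ with $k\le\gamma N$, so that $N\asymp k$. Apply Lemma A.2 with $\eta=1$ and $v=T\mu_0$, and choose signs for which its conclusion holds. The density $\mu=\mu_0+\pi_\sigma$ is admissible. By (11),

$$\epsilon_k\gtrsim\delta^\alpha\asymp k^{-\alpha/m}.$$

For part 2, take independent perturbations $\pi^{(i)}$ at the scales $n=2^i$, and set

$$
\mu=\mu_0+\sum_{i\ge i_0}i^{-2}\pi^{(i)}.
$$

The series converges uniformly, and $\mu$ is admissible. At scale $i$, condition on all other scales and apply Lemma A.2 with $\eta=i^{-2}$ and $v=T(\mu-i^{-2}\pi^{(i)})$. For large $i_0$, the failure probabilities sum to less than $1$. By (11), some fixed $\mu$ therefore satisfies

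$$
\epsilon_k\gtrsim i^{-2}2^{-i\alpha}\qquad\text{whenever }i\ge i_0\text{ and }k\le\gamma i^{-2}2^{im}.
$$

Given $k\ge2$, the least such $i$ satisfies $i\lesssim\log k$ and $2^{im}\lesssim k\log^2k$. Since $\alpha\le m$, we conclude that $\epsilon_k\gtrsim k^{-\alpha/m}/\log^4k$. ∎

### A.5 Proof for Corollary 4.3

Both $q_S(s)$ and $u_S(s)$ lie in $[0,1]$ and are monotone in $S$. For a fixed statistic, they are therefore monotone in the threshold.

Replace each threshold distribution by its quantiles at levels $(j-\frac12)/n$, for $j=1,\dots,n$, with equal weights. This changes $\mathbb Eq_S$ and $\mathbb Eu_S$ by at most $1/n$ everywhere. It therefore changes the BRC and the gap by at most $2/n$. The new mixture has at most $Rn$ atoms, so

$$
\operatorname{gap}(\mathscr F)\ge\epsilon_{Rn}-2/n.
$$

The hypothesis on $\beta$ says that $\beta/(1+\beta)>(m+1)/(2m)$. Theorem 4.2(2) thus gives $\epsilon_k\gtrsim k^{-\beta/(1+\beta)}$. Take $n=\lceil CR^\beta\rceil$, with $C$ large in terms of $m$ and $\beta$. Then $\epsilon_{Rn}\ge3/n$, and the gap is at least $1/n\gtrsim R^{-\beta}$. ∎
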